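# Queue Length Tails under Max-Weight-α Scheduling in General Single-Hop Networks with Heavy-Tailed Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagannathan, Markakis, Modiano and Tsitsiklis found the queue length tail coefficient of a light-tailed flow that shares one server with one heavy-tailed flow under max-weight-α scheduling. We extend their theorem to single-hop networks with independent i.i.d. inputs, i.i.d. channel states, and rates in the interior of the capacity region. If flow $j$ has input tail coefficient $C_j$ and scheduling exponent $\alpha_j>0$, then queue $i$ has steady-state tail coefficient at least $\min_j (C_j-1)\max(1,\alpha_i/\alpha_j)$. Equality holds under an explicit linear programming condition. Neither statement needs any regularity of the tails.

Suppose further that the heavy inputs are regularly varying with index above one, that no heavy flow shares its exponent, and that the rates are generic. For each queue whose exponent is at least those of the heavy flows, we then obtain the leading tail constant in terms of Lagrange multipliers. This constant can vanish. For one heavy flow of index $C$ and exponent $1/r<1$, and light flows of exponent 1, we compute the next term. A flow that conflicts with the heavy flow then has tail coefficient $r(C-1)$ if its multiplier is positive, and $rC-1$ if it is zero. Finally, log-max-weight scheduling keeps all light queues light-tailed in every such network, provided the heavy inputs have a finite moment of order above one.

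## I. Introduction

Measurements of packet traffic [12] have motivated models in which some flows are heavy-tailed and others are light-tailed. When such flows share a resource, the scheduler decides how much of the burstiness of the former reaches the latter. An early analysis of this effect, for generalized processor sharing, is [4]. The question is especially relevant for max-weight scheduling [16], which stabilizes general networks without knowledge of the arrival rates.

Jagannathan, Markakis, Modiano and Tsitsiklis [9] answered it for one heavy queue $H$, one light queue $L$, and one server. The max-weight-α policy compares $Q_H^{\alpha_H}$ with $Q_L^{\alpha_L}$. For an order-regularly varying heavy input with tail coefficient $C_H$, their main theorem gives $Q_L$ the tail coefficient $(C_H-1)\max(1,\alpha_L/\alpha_H)$. They also showed that a logarithmic weight on $H$ makes $Q_L$ light-tailed, and they proposed general networks and time-varying channels for future work.

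Two queues with ON/OFF channels were later treated in [10], and the response times of two flows in [14]. For general networks, the published results that we know concern particular moments. Markakis, Modiano and Tsitsiklis [11] proved that $\mathbb E Q_i^{\alpha_i}<\infty$ if every input $j$ has a finite moment of order $1+\alpha_j$. Finiteness of the mean under plain max-weight is studied with fluid models in [13]. A robust version of that property is characterized by Sharifnassab and Tsitsiklis [15].

The upper bounds of [9] use two facts that fail in a network. The total backlog is itself a single-server queue, and the policy is unchanged when all exponents are multiplied by one constant. We replace them by a Lipschitz Lyapunov function that accommodates unequal exponents. It shows that *the two-queue formula, minimized over all flows, is a lower bound on the tail coefficient in every single-hop network*. The bound is attained when a linear program shows that the queue takes capacity from a minimizing flow. With one always-connected server this condition is automatic. We then determine every finite moment, including the critical one, for any number of flows and without regularity assumptions.

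For regularly varying inputs, unshared heavy exponents and generic rates, we obtain *the exact leading constant* for queues whose exponent is at least those of the heavy flows. While a large burst drains, the weights of the flows with larger exponents settle at the Lagrange multipliers of the same linear program. A flow with a zero multiplier is delayed only while these weights build up. For one heavy flow with a sublinear weight and light flows with linear weights, this produces *a second tail coefficient, which the two-queue system does not exhibit*. Our upper bound also covers logarithmic weights. It confirms the expectation in [9] that log-max-weight protects light flows in general single-hop networks.

Several ideas are borrowed. The attraction of max-weight backlogs to a Lagrange multiplier, and the drift argument for a polyhedral dual function, are in Huang and Neely [8]. Here the weight of the heavy queue takes the place of their control parameter. Reducing a network tail to one large arrival follows Baccelli and Foss [2]. Following the fluid path after a burst is the approach of [13], and max-weight is viewed as a subgradient system in [7].

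Section II sets up the model, and Section III collects preliminaries. Section IV proves the upper and lower bounds, and Section V derives the tail coefficient. Section VI contains the exact asymptotics, Section VII treats log-max-weight, and Section VIII concludes.

## II. System Model

There are $N$ flows, each with its own queue, and time is slotted. In slot $t$, a channel state $\sigma(t)$ is drawn from a distribution $\pi$ on a finite set. The scheduler selects $S(t)$ from a finite nonempty set $\mathcal S_{\sigma(t)}\subset\mathbb Z_+^N$. Then $A_i(t)$ packets arrive at queue $i$, so that
$$Q(t+1)=(Q(t)-S(t))^++A(t).$$
The sequences $A_1(\cdot),\dots,A_N(\cdot),\sigma(\cdot)$ are i.i.d. and mutually independent, with $\lambda_i=\mathbb EA_i\in(0,\infty)$.

The capacity region $\Lambda$ is the polytope of nonnegative vectors dominated by a point of $\sum_\sigma\pi_\sigma\,\mathrm{conv}\,\mathcal S_\sigma$. We assume throughout that $\lambda+4\epsilon_0\mathbf 1\in\Lambda$ for some $\epsilon_0\in(0,1)$. For $w\ge0$, put $h_\sigma(w)=\max_{s\in\mathcal S_\sigma}w\cdot s$. Then
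$$h(w):=\sum_\sigma\pi_\sigma h_\sigma(w)=\max_{\nu\in\Lambda}w\cdot\nu\ \ge\ \lambda\cdot w+4\epsilon_0\|w\|_1.\tag{1}$$
Let $B$ be an upper bound on every $1+\lambda_i$ and on every entry of every schedule.

Flow $i$ has an exponent $\alpha_i\ge0$. Its weight function is $f_i(u)=u^{\alpha_i}$ if $\alpha_i>0$, and $f_i(u)=\log(1+u)$ if $\alpha_i=0$. Write $f(q)=(f_i(q_i))_i$ and $w(t)=f(Q(t))$. The policy selects a schedule that maximizes $w(t)\cdot s$. Ties are resolved by a fixed, possibly randomized, function of $(Q(t),\sigma(t))$.

Let $\mathcal G_t$ be the history before slot $t$, including $Q(t)$, and let $\nu(t)=\mathbb E[S(t)\mid\mathcal G_t]$. Then
$$\nu(t)\in\Lambda,\qquad w(t)\cdot\nu(t)=h(w(t)).\tag{2}$$

Theorem 1 shows that the Markov chain $Q(\cdot)$ has a stationary distribution. Our results hold for each such distribution. We use a stationary version indexed by $t\in\mathbb Z$, and write $Q_i=Q_i(0)$. The letters $c$ and $K$ denote positive constants that may change from line to line.

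## III. Definitions and Mathematical Preliminaries

### A. Tails and random walks

**Definition 1.** Let $X\ge0$ be a random variable.

1. $X$ is *light-tailed* if $\mathbb Ee^{\theta X}<\infty$ for some $\theta>0$, and *heavy-tailed* otherwise.
2. Its *tail coefficient* is $\sup\{p\ge0:\mathbb EX^p<\infty\}$.
3. It is *regularly varying of index $p$* if $\mathbb P(X>kx)/\mathbb P(X>x)\to k^{-p}$ for every $k>0$.
4. It is *order-regularly varying*, written $X\in\mathcal{OR}$, if $\liminf_{x\to\infty}\mathbb P(X>2x)/\mathbb P(X>x)>0$.

Let $\mathcal H$ be the set of flows with heavy-tailed input, and let $C_j\in[1,\infty]$ be the tail coefficient of $A_j$. We write
$$\bar F_j(x)=\mathbb P(A_j>x),\qquad \bar F_j^I(x)=\int_x^\infty\bar F_j(u)\,du=\mathbb E(A_j-x)^+.$$
If $X$ is regularly varying of index $p>1$, Karamata's theorem [3] gives
$$\mathbb E(X-z)^+\sim\frac{z\,\mathbb P(X>z)}{p-1},\qquad \mathbb E[X;X>z]\sim\frac{p}{p-1}\,z\,\mathbb P(X>z).\tag{3}$$

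**Proposition 1.** Let $\xi_1,\xi_2,\dots\ge0$ be i.i.d. with $\mathbb E\xi_1<\eta$, and let $Z=\sup_{n\ge0}\sum_{s=1}^n(\xi_s-\eta)$. Then $Z$ is almost surely finite, and the following hold.

1. If $\xi_1$ is light-tailed, so is $Z$.
2. If $p>0$ and $\mathbb E\xi_1^{1+p}<\infty$, then $\mathbb EZ^p<\infty$.
3. If $\xi_1\in\mathcal{OR}$, then $\mathbb P(Z>z)\sim\mathbb E(\xi_1-z)^+/(\eta-\mathbb E\xi_1)$.

*Proof:* Parts 1 and 2 are Lundberg's inequality and the Kiefer–Wolfowitz theorem [1]. Part 3 is Veraverbeke's theorem [17]. It applies because the integrated tail of $\xi_1$ is subexponential [6, Section 1.4]. □

### B. Weight functions

Let $\bar\alpha=\max(1,\alpha_1,\dots,\alpha_N)$. Every weight function satisfies $uf_i'(u)\le\bar\alpha f_i(u)$. We use three elementary properties.

- **(W1)** $f_i(cu)\le c^{\bar\alpha}f_i(u)$ for $c\ge1$.
- **(W2)** For any $\epsilon,D>0$ there is a $K$ such that $|f_i(u')-f_i(u)|\le\epsilon f_i(u)+K$ whenever $|u'-u|\le D$.
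- **(W3)** If $\alpha_j<\alpha_k$, then $f_j(u)^{1/\alpha_k}=o(u)$ as $u\to\infty$.

For $n\ge0$ and $\Theta>0$, define the continuously differentiable function
$$I_k^c(n,\Theta)=\int_0^n\min\{c,\ f_k(u)/\Theta\}\,du.$$
If $\alpha_k>0$, then $|\partial_\Theta I_k^c|\le c\,(c\Theta)^{1/\alpha_k}/\Theta$. Hence, for $\alpha_j<\alpha_k$ and fixed $c,c'>0$,
$$\sup_n\Big|\frac{\partial}{\partial u}I_k^c\big(n,c'f_j(u)\big)\Big|\le\frac{\bar\alpha c\,\big(cc'f_j(u)\big)^{1/\alpha_k}}{u}\longrightarrow0\qquad(u\to\infty).\tag{4}$$

### C. Prices and exposure

For a set $E$ of flows with $j\notin E$, let
$$\mu_j(E)=\max\{\nu_j:\ \nu\in\Lambda,\ \nu_k\ge\lambda_k\text{ for all }k\in E\}.$$
This is the largest rate that $j$ can receive while the demands of $E$ are met. Let $\mathcal F_j=\{k:\alpha_k>\alpha_j\}$ and $\mu_j=\mu_j(\mathcal F_j)$. Note that $\mu_j>\lambda_j$.

We regard $y\in\mathbb R_+^{\mathcal F_j}$ as a vector in $\mathbb R^N$ by appending zeros. Linear programming duality gives
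$$\mu_j=\min_{y\in\mathbb R_+^{\mathcal F_j}}\Psi_j(y),\qquad\Psi_j(y)=h(e_j+y)-\lambda\cdot y.\tag{5}$$
We call a minimizer a *price vector* for $j$. The price vectors are the negatives of the supergradients of the concave piecewise linear map $(\lambda_k)_{k\in\mathcal F_j}\mapsto\mu_j$. So the price vector is unique unless $\lambda$ lies on one of finitely many hyperplanes, and this is what we mean by generic rates.

When it is unique we denote it by $y^j$. Since $\Psi_j$ is convex and piecewise linear, there is then a $\kappa>0$ with
$$\Psi_j(z)\ge\mu_j+\kappa\|z-y^j\|_2\qquad\text{for all }z\in\mathbb R_+^{\mathcal F_j}.\tag{6}$$

**Definition 2.** Flow $i$ is *exposed* to flow $j$ if $i=j$, or if
$$\mu_j(\mathcal F_j\cup\{i\})<\mu_j(\mathcal F_j\setminus\{i\}).$$

With one always-connected server, $\mu_j(E)=1-\sum_{k\in E}\lambda_k$, so every flow is exposed to every other. With two queues whose links are independently ON with probabilities $p_H$ and $p_L$, flow $L$ is exposed to $H$ exactly when $\lambda_L>p_L(1-p_H)$. This is the threshold found in [10].

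## IV. Queue Length Bounds for Max-Weight-α Scheduling

### A. Upper bound

We bound each queue, path by path, in terms of $N$ separate single-server queues. For constants $R$ and $\eta$, define
$$Z_j(t)=\sup_{n\ge0}\sum_{s=1}^n\big((A_j(t-s)-R)^+-\eta\big),\qquad Z_j=Z_j(0).\tag{7}$$

**Theorem 1.** For any exponents $\alpha_i\ge0$, the chain $Q(\cdot)$ has a stationary distribution. There are constants $R,\eta,K$, with $\mathbb E(A_j-R)^+<\eta$ for all $j$, and a light-tailed random variable $Z_*$, such that almost surely, for every $i$,
$$Q_i\le K\Big(1+Z_*+\sum_{j:\,\alpha_j\ge\alpha_i}Z_j+\sum_{j:\,\alpha_j<\alpha_i}f_j(Z_j)^{1/\alpha_i}\Big).\tag{8}$$

The usual Lyapunov function $\sum_i\int_0^{q_i}f_i$ grows too fast for this purpose. We first construct one that a burst can raise only in proportion to its size.

**Lemma 1.** Let $a$ be one of the exponents, let $J=\{i:\alpha_i\ge a\}$, and let $\epsilon\in(0,1)$. There are a function $G:\mathbb R_+^J\to\mathbb R_+$ and constants $L,K_0$ with the following properties.

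1. $G(0)=0$, $G$ is $L$-Lipschitz for $\|\cdot\|_1$, and $\|q\|_\infty\le2G(q)+K_0$.
2. Let $q,q+d\in\mathbb R_+^J$ and $\|d\|_1\le\beta$. Suppose that each point $p$ of the segment from $q$ to $q+d$ satisfies $\|p\|_\infty\ge K_0$ and $f(p)\cdot d\le-\epsilon\beta\|f(p)\|_\infty$. Then $G(q+d)\le G(q)-\beta$.

*Proof:* Split $J$ into classes $J_1,\dots,J_{\bar m}$ of equal exponent, in increasing order of exponent. Let $f_{(m)}$ be the weight function of class $m$, and let $\Phi_m(u)=\int_0^uf_{(m)}$. Define
$$n_m=\Phi_m^{-1}\Big(\sum_{i\in J_m}\Phi_m(q_i)\Big),\qquad\omega_m=f_{(m)}(n_m).$$
Since $\Phi_m$ is superadditive, $\max_{J_m}q_i\le n_m\le\sum_{J_m}q_i$. By (W1), $\omega_m\le N^{\bar\alpha}\|f(q)\|_\infty$. Where $n_m>0$, we have $\partial n_m/\partial q_i=f_i(q_i)/\omega_m\in[0,1]$ for $i\in J_m$.

Put $\epsilon_1=\epsilon N^{-\bar\alpha}$ and $c_m=(3/\epsilon_1)^m$ for $m\ge0$. For a large constant $\theta_0$, set
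$$\Theta_m=\max\Big\{\theta_0,\ \max_{l<m}\frac{\omega_l}{c_l}\Big\}\quad(1\le m\le\bar m+1),\qquad G(q)=\sum_{m=1}^{\bar m}\int_0^{n_m}\min\Big\{c_m,\frac{f_{(m)}(u)}{\Theta_m}\Big\}du.$$

Along a segment $p=q+sd$, $0\le s\le1$, the functions $n_m$, $\Theta_m$ and $G$ are Lipschitz in $s$. Dots denote derivatives in $s$, which exist almost everywhere. We have
$$\sum_m|\dot n_m|\le\|d\|_1,\qquad\sum_m\omega_m\dot n_m=f(p)\cdot d.$$

The partial derivative of the $m$th integral in $n_m$ is
$$g_m=\min\{c_m,\omega_m/\Theta_m\}=\omega_m/\Theta_{m+1}.$$
That integral also varies through $\Theta_m$. Almost everywhere, either $\dot\Theta_m=0$, or $\Theta_m$ and its derivative coincide with those of $f_{(l)}(n_l)/c_l$ for some $l<m$. In the second case $f_{(l)}(n_l)\ge\theta_0$. By (4), we can therefore fix $\theta_0$ so large that
$$\Big|\dot G-\sum_mg_m\dot n_m\Big|\le\|d\|_1.\tag{9}$$
Thus $G$ is Lipschitz with $L=c_{\bar m}+1$.

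Now let $n_m$ be the largest of $n_1,\dots,n_{\bar m}$. If $n_m$ is large, (W3) gives $f_{(m)}(n_m/2)\ge\Theta_m$. Then $G\ge n_m/2$, which proves part 1.

For part 2, enlarge $K_0$ so that $\|p\|_\infty\ge K_0$ implies $\Theta_{\bar m+1}>\theta_0$. Then $\Theta_{\bar m+1}=\omega_l/c_l$ for some $l$. For $m\ge l$ we have $g_m=\omega_m/\Theta_{\bar m+1}$. For $m<l$, both $g_m$ and $\omega_m/\Theta_{\bar m+1}$ lie in $[0,c_{l-1}]$. Consequently,
$$\sum_mg_m\dot n_m\le\frac{f(p)\cdot d}{\Theta_{\bar m+1}}+c_{l-1}\beta\le-\epsilon_1c_l\beta+c_{l-1}\beta\le-2\beta.$$
By (9), $\dot G\le-\beta$ almost everywhere. □

*Proof of Theorem 1:* We proceed in four steps.

*Step 1: Choice of constants.* For each set $J$ as in Lemma 1, let $G_J$ be the function obtained with $\epsilon=\epsilon_0/(2NB)$. Let $L$ be a common Lipschitz constant. Put $\eta=1/(4LN)$, choose $R$ with $\mathbb E(A_j-R)^+<\eta$ for all $j$, and put $M=1+LN(B+R)$.

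Call a block of $\tau$ consecutive slots *regular* if both of the following hold:

- each flow $i$ receives at most $(\lambda_i+\epsilon_0)\tau$ packets in the block;
- the empirical distribution of the channel states is within $\epsilon_0/B$ of $\pi$ in $\ell_1$.

By the law of large numbers, we can fix $\tau$ so that a block is irregular with probability less than $1/(4M)$. Let $\chi_n(t)$ indicate that $[t-n\tau,t-(n-1)\tau)$ is irregular, and define
$$Z_*(t)=\tau\sup_{m\ge0}\sum_{n=1}^m\Big(M\chi_n(t)-\frac14\Big).$$
By Proposition 1, $Z_*=Z_*(0)$ is light-tailed.

*Step 2: One block.* Suppose that a regular block moves the state from $q$ to $q+d$. Throughout the block, each queue stays within $B\tau$ of its initial value. Let $p$ lie on the segment from $q$ to $q+d$, and put $w=f(p)$.

By (W2), every slot $t$ of the block satisfies $\|w(t)-w\|_1\le\frac{\epsilon_0}{2B}\|w\|_1+K$. Since $S(t)$ is optimal for $w(t)$,
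$$w\cdot S(t)\ge h_{\sigma(t)}(w)-2B\|w(t)-w\|_1\ge h_{\sigma(t)}(w)-\epsilon_0\|w\|_1-K.$$
Regularity gives
$$\sum_th_{\sigma(t)}(w)\ge\tau\big(h(w)-\epsilon_0\|w\|_1\big),\qquad\sum_tw\cdot A(t)\le\tau\big(\lambda\cdot w+\epsilon_0\|w\|_1\big).$$
Service goes unused only at a queue shorter than $B$, and such a queue has $w_i\le K$. Using (1), we obtain
$$w\cdot d\le-\epsilon_0\tau\|w\|_1+K.\tag{10}$$

Fix $J=\{i:\alpha_i\ge a\}$. Let $\Gamma_J(q)=\max_{k\notin J}f_k(q_k)^{1/a}$, with $\Gamma_J=0$ if $J$ contains all flows. Call $q$ *high* if $\|q_J\|_\infty\ge K_1(1+\Gamma_J(q))$, where $K_1$ is a large constant. By (10),
$$w_J\cdot d_J\le-\epsilon_0\tau\|w_J\|_\infty+B\tau\sum_{k\notin J}w_k+K.$$
By (W2), $w_k\le2f_k(q_k)+K$. So if $K_1$ is large enough and $q$ is high, the right side is at most $-\frac12\epsilon_0\tau\|w_J\|_\infty$, and $\|p_J\|_\infty\ge K_0$. Lemma 1, with $\beta=NB\tau$, shows that $G_J$ then falls by at least $\tau$.

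In any block, regular or not, the Lipschitz property bounds the increase of $G_J$ by $(M-1)\tau+L\sum_{j\in J}\sum_t(A_j(t)-R)^+$. Hence a block that starts in a high state satisfies
$$\Delta G_J\le-\tau+M\tau\mathbf 1\{\text{irregular}\}+L\sum_{j\in J}\sum_t(A_j(t)-R)^+.\tag{11}$$
Any other block satisfies (11) with $M\tau$ added on the right.

When $J$ contains all flows, only finitely many states are not high. The right side of (11) has mean at most $-\tau/2$. Foster's criterion gives a stationary distribution for the $\tau$-step chain, and averaging over $\tau$ shifts gives one for $Q(\cdot)$.

*Step 3: Looking backward.* In a stationary version, let $s\ge0$ be the smallest multiple of $\tau$ for which $Q(t-s)$ is not high. Summing (11) over the intervening blocks gives
$$G_J(Q(t))\le G_J(Q(t-s))+M\tau-\frac s2+Z_*(t)+L\sum_{j\in J}Z_j(t).\tag{12}$$
Such an $s$ exists almost surely. Otherwise (12) would hold for every multiple $s$ of $\tau$, forcing $G_J(Q(t-s))\to\infty$. By stationarity this has probability zero.

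Since $Q_k(t-s)\le Q_k(t)+Bs$, properties (W1) and (W3) give
$$G_J(Q(t-s))\le LNK_1\big(1+\Gamma_J(Q(t-s))\big)\le K\big(1+\Gamma_J(Q(t))\big)+\frac s2.$$
Substituting in (12) and using part 1 of Lemma 1,
$$\|Q_J(t)\|_\infty\le K\Big(1+Z_*(t)+\sum_{j\in J}Z_j(t)+\Gamma_J(Q(t))\Big).\tag{13}$$

*Step 4: Induction on the exponent.* For the smallest exponent, (13) is (8). Now take $a=\alpha_i$, and assume (8) for every $k$ with $\alpha_k<a$. For such $k$, (W1) gives
$$f_k(Q_k)\le K\Big(1+f_k(Z_*)+\sum_{\alpha_j\ge\alpha_k}f_k(Z_j)+\sum_{\alpha_j<\alpha_k}f_j(Z_j)\Big).$$
We have $f_k(u)\le K(1+u^a)$. We also have $f_k(u)\le K(1+f_j(u))$ whenever $\alpha_j\ge\alpha_k$. Thus $\Gamma_J(Q)$ is bounded by the right side of (8), for a suitable $K$. Now (13) completes the induction. □

### B. Lower bound

From here through Section VI, all exponents are positive. Define
$$r_{ij}=\max(1,\alpha_i/\alpha_j).$$

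**Theorem 2.** If $i$ is exposed to $j$, there are $c,K>0$ such that, for all large $b$,
$$\mathbb P(Q_i>b)\ge c\,\bar F_j^I(Kb^{r_{ij}}).$$

The proof rests on a description of the network after one large burst, which we also use in Section VI.

### C. The network after a large burst

Fix a flow $j$ with unbounded input, and write $\mathcal F=\mathcal F_j$. Condition the stationary process on $A_j(0)=x$, and let $x\to\infty$ through the support of $A_j$. The conditioning does not affect $Q(0)$ or any other input. In this setting, $o(x)$ denotes a quantity whose ratio to $x$ tends to zero in probability.

**Lemma 2.** Fix $T>0$, and consider the slots $1\le t\le Tx$.

1. $\max_tQ_k(t)\le(BT+\mathbf 1\{k=j\})x+o(x)$ for every $k$.
2. If $\theta(t)$ is $\mathcal G_t$-measurable and uniformly bounded, the partial sums of $\theta(t)(A_k(t)-\lambda_k)$ and of $\theta(t)(S_k(t)-\nu_k(t))$ are uniformly $o(x)$.
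3. There is a $K$ such that, for every $\epsilon>0$, all but $o(x)$ slots satisfy $\max_{k\in\mathcal F}w_k(t)\le K\max_{l\notin\mathcal F}w_l(t)+\epsilon x^{\alpha_j}$.
4. $\max_tQ_k(t)=o(x)$ for every $k\in\mathcal F$.

*Proof:* Part 1 is the law of large numbers. Part 2 follows from Doob's inequality after truncating $A_k$ at a large constant, since the discarded part has arbitrarily small mean.

Put $\tilde Z(t)=1+Z_*(t)+\sum_{l\in\mathcal F}Z_l(t)$. Applying (13) to the exponents above $\alpha_j$ in increasing order gives
$$w_k(t)\le K\Big(\max_{l\notin\mathcal F}w_l(t)+\tilde Z(t)^{\alpha_k}\Big),\qquad k\in\mathcal F.\tag{14}$$
Changing $A_j(0)$ does not affect $Z_l(t)$ for $l\in\mathcal F$, and it changes $Z_*(t)$ by at most $M\tau$. So the conditional laws of $\tilde Z(t)$ are tight, uniformly in $t$ and $x$. Part 3 follows by Markov's inequality applied to the number of exceptional slots.

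By (14) and part 1, $Q_k(\lceil sx\rceil)=o(x)$ for each fixed $s>0$ and $k\in\mathcal F$. Apply this on a fine grid of values of $s$, and use $Q_k(t)\le Q_k(t')+B(t'-t)$ for $t\le t'$. This proves part 4. □

When $Q_j(t)>0$, define
$$U(t)=\frac{w_{\mathcal F}(t)}{w_j(t)},\qquad\rho(t)=\sum_{k\notin\mathcal F\cup\{j\}}\frac{w_k(t)}{w_j(t)},\qquad\Delta(t)=\min\{1,\Psi_j(U(t))-\mu_j\}.$$
By (5), $\Delta(t)\ge0$. The next lemma says that, while $\rho$ is small, the policy solves the linear program and its dual on average.

**Lemma 3.** Fix $T,\delta>0$. The following hold uniformly over all intervals $[t_1,t_2)\subset[1,Tx]$ on which $Q_j\ge\delta x$. Here $n=t_2-t_1$, and sums run over the interval.

1. $\sum_t\nu_k(t)\ge\lambda_kn-o(x)$ for $k\in\mathcal F$.
2. $\sum_t\nu_j(t)\le\mu_jn+o(x)$.
3. $\sum_t\nu_j(t)\ge\mu_jn+\sum_t\Delta(t)-B\sum_t\rho(t)-o(x)$.

*Proof:* Part 1 follows from $Q_k(t_2)\ge\sum_t(A_k(t)-S_k(t))$ and parts 2 and 4 of Lemma 2.

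If $y$ is a price vector, then $\nu_j+y\cdot(\nu-\lambda)\le\Psi_j(y)=\mu_j$ for every $\nu\in\Lambda$. Together with part 1, this proves part 2.

We turn to part 3. By parts 1 and 3 of Lemma 2, there is a constant $\bar u$ such that $\|U(t)\|_\infty\le\bar u$ in all but $o(x)$ of the slots with $Q_j(t)\ge\delta x$. Let $\hat U_k(t)=\min\{\bar u,U_k(t)\}$ if $Q_j(t)\ge\delta x$, and let $\hat U(t)=0$ otherwise. We claim that, uniformly over the intervals considered,
$$\sum_t\hat U(t)\cdot(\lambda-\nu(t))=o(x).\tag{15}$$

To see this, let $g(q)=\sum_{k\in\mathcal F}I_k^{\bar u}(q_k,f_j(q_j))$. In a slot with $Q_j(t)\ge\delta x$, put
$$e(t)=g(Q(t+1))-g(Q(t))-\hat U(t)\cdot(A(t)-S(t)).$$
For large $x$, we have $q_j\ge\delta x/2$ on the segment from $Q(t)$ to $Q(t+1)$. There $\partial g/\partial q_j\to0$ uniformly, by (4). Also, $\partial g/\partial q_k=\min\{\bar u,f_k(q_k)/f_j(q_j)\}$ for $k\in\mathcal F$. In particular, $|e(t)|\le K(1+\|A(t)\|_1)$.

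If $\|A(t)\|_1$ is at most a fixed constant, (W2) shows that $\partial g/\partial q_k-\hat U_k(t)\to0$ uniformly on the segment. If service goes unused at $k$, then $Q_k(t)<B$, so $\hat U_k(t)\to0$. By dominated convergence, $\mathbb E[|e(t)|\mid\mathcal G_t]\to0$ uniformly. The sum of all the $|e(t)|$ is therefore $o(x)$.

Moreover, $0\le g(Q(t))\le\bar u\|Q_{\mathcal F}(t)\|_1=o(x)$. Telescoping and part 2 of Lemma 2 now prove (15).

By (2) and the monotonicity of $h$, we have $w(t)\cdot\nu(t)\ge w_j(t)\,h(e_j+U(t))$. Dividing by $w_j(t)$ gives
$$\nu_j(t)\ge\mu_j+\Delta(t)+U(t)\cdot(\lambda-\nu(t))-B\rho(t).\tag{16}$$
Replace $U$ by $\hat U$ in the inner product. The inequality can then fail only in $o(x)$ slots, and only by a bounded amount in each. Summing and using (15) proves part 3. □

*Proof of Theorem 2:* If $A_j$ is bounded, there is nothing to prove. Otherwise we show that there are $c,T>0$ such that, with conditional probability tending to one,
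$$Q_i(t)\ge c\,x^{1/r_{ij}}\quad\text{for at least }cx\text{ slots }t\in[1,Tx].\tag{17}$$

Let $T\le1/(4B)$. Then $Q_j\ge x/2$ on $[1,Tx]$, which settles the case $i=j$. It also lets us use Lemma 3 with $\delta=1/2$. By part 1 of Lemma 2, with probability tending to one, the whole interval satisfies
$$B\rho(t)\le\rho_T:=BN(4BT)^{\alpha_j}.$$
Note that $\rho_T\to0$ as $T\to0$.

*Case (i): $i\in\mathcal F$.* By duality, exposure says that $\min\{\Psi_j(y):y\ge0,\ y_i=0\}>\mu_j$. As $\Psi_j$ is Lipschitz, there is a $c_1\in(0,1)$ such that $y_i\le c_1$ implies $\Psi_j(y)\ge\mu_j+c_1$. Choose $T$ with $\rho_T<c_1/4$.

Parts 2 and 3 of Lemma 3 give $\sum_t\Delta(t)\le\rho_TTx+o(x)$. So $U_i(t)>c_1$ in at least half of the slots. In those slots $Q_i(t)^{\alpha_i}\ge c_1(x/2)^{\alpha_j}$, which proves (17).

*Case (ii): $i\notin\mathcal F\cup\{j\}$.* By exposure and the compactness of $\Lambda$, there is a $c_1>0$ with the following property. If $\nu\in\Lambda$, $\nu_j\ge\mu_j-c_1$, and $\nu_k\ge\lambda_k-c_1$ for all $k\in\mathcal F$, then $\nu_i\le\lambda_i-c_1$. Choose $T$ with $\rho_T<c_1/2$.

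By parts 1 and 3 of Lemma 3, the average of $\nu(\cdot)$ over $[1,t)$ meets these conditions for all $t\in[Tx/2,Tx]$, with probability tending to one. For those $t$,
$$Q_i(t)\ge\sum_{u=1}^{t-1}(A_i(u)-S_i(u))\ge c_1Tx/2-o(x).$$
This again proves (17).

Finally, put $z=(b/c)^{r_{ij}}$ and $m=\mathbb E[A_j;A_j>z]$. By (17) and Lemma 4 in the Appendix, $\mathbb P(Q_i>b)\ge cm/2-(Tm)^2$ for large $b$. Since $m\to0$ and $m\ge\bar F_j^I(z)$, the theorem follows. □

## V. Tail Coefficient of $Q_i$

The two bounds combine into our main theorem.

**Theorem 3.** Let all exponents be positive, and define
$$\gamma_i=\min_j\ (C_j-1)\max(1,\alpha_i/\alpha_j).$$

1. If $p>0$ and $\mathbb EA_j^{1+p/r_{ij}}<\infty$ for all $j$, then $\mathbb EQ_i^p<\infty$. In particular, the tail coefficient of $Q_i$ is at least $\gamma_i$.
2. If $i$ is exposed to a flow that attains the minimum, the tail coefficient of $Q_i$ equals $\gamma_i$.
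3. If $i$ is exposed to every flow in $\mathcal H$, the condition in part 1 is also necessary for $\mathbb EQ_i^p<\infty$. If in addition $\mathcal H\ne\emptyset$ and $A_j\in\mathcal{OR}$ for all $j\in\mathcal H$, then for all large $b$,
$$c\sum_{j\in\mathcal H}\bar F_j^I(b^{r_{ij}})\le\mathbb P(Q_i>b)\le K\sum_{j\in\mathcal H}\bar F_j^I(b^{r_{ij}}).$$

*Proof:* For positive exponents, (8) reads
$$Q_i\le K\Big(1+Z_*+\sum_jZ_j^{1/r_{ij}}\Big).$$
Part 1 follows from Proposition 1.

Suppose that $i$ is exposed to $j$ and $\mathbb EQ_i^p<\infty$. Theorem 2 and a change of variable give $\int_1^\infty x^{p/r_{ij}-1}\bar F_j^I(x)\,dx<\infty$. This is equivalent to $\mathbb EA_j^{1+p/r_{ij}}<\infty$. Part 2 and the necessity in part 3 follow.

If $A_j\in\mathcal{OR}$, multiplying the argument of $\bar F_j^I$ by a constant changes its value by a bounded factor. In particular, $\bar F_j^I$ dominates some negative power. The lower estimate now follows from Theorem 2. The upper estimate follows from (8), a union bound, and parts 1 and 3 of Proposition 1. □

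**Remark 1.** With one always-connected server, all the exposure conditions hold. Taking $N=2$ recovers [9, Theorem 9] without the assumption $A_H\in\mathcal{OR}$, and also decides the moment of order $\gamma_L$. Under that assumption, part 3 removes the factor $b^\epsilon$ from the upper bounds of [9].

**Remark 2.** For $p=\alpha_i$, part 1 asks for moments of order $1+\min(\alpha_i,\alpha_j)$, where [11] asks for order $1+\alpha_j$.

## VI. Exact Asymptotics

We now compute constants. They are determined by the shape that a queue traces after one burst.

**Definition 3.** Let $X(t)$ be a positive power of $A_j(t)$, and let $V(t)$ be a nonnegative function of $Q(t)$. Let $\psi:[0,\infty)\to[0,\infty)$ be continuous with compact support. We say that $V$ has *profile* $\psi$ with respect to $X$ if the following holds for all $T,\epsilon>0$. Conditionally on $X(0)=x$, the number of $t\in[1,Tx]$ with $|V(t)/x-\psi(t/x)|>\epsilon$ is $o(x)$.

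Lemma 5 in the Appendix turns a profile, together with a pathwise bound such as (8), into tail asymptotics.

### A. The leading term

**Theorem 4.** Let all exponents be positive and $\mathcal H\ne\emptyset$. Suppose that for every $j\in\mathcal H$:

- $A_j$ is regularly varying of index $C_j>1$;
- no other flow has exponent $\alpha_j$;
- the price vector $y^j$ is unique.

Let $i$ be a flow with $\alpha_i\ge\max_{j\in\mathcal H}\alpha_j$. Then, reading $y_i^j$ as 1 when $i=j$,
$$\mathbb P(Q_i>b)=\sum_{j\in\mathcal H}\left(\frac{(y_i^j)^{(C_j-1)/\alpha_j}}{\mu_j-\lambda_j}+o(1)\right)\bar F_j^I\big(b^{\alpha_i/\alpha_j}\big).\tag{18}$$

*Proof:* Fix $j\in\mathcal H$, put $d_j=\mu_j-\lambda_j$, and condition on $A_j(0)=x$. We show that $V=Q_i^{\alpha_i/\alpha_j}$ has the profile
$$\psi_j(s)=(y_i^j)^{1/\alpha_j}(1-d_js)^+.$$

Fix $T$ and $\delta\in(0,1)$. The flows outside $\mathcal F_j\cup\{j\}$ have exponents strictly below $\alpha_j$, and their queues are at most of order $x$. So $\rho(t)\to0$ in probability, uniformly over the slots with $Q_j(t)\ge\delta x$. On intervals of such slots, Lemmas 2 and 3 give, uniformly,
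$$Q_j(t_2)-Q_j(t_1)=-d_j(t_2-t_1)+o(x),\qquad\sum_t\Delta(t)=o(x).$$

We have $Q_j(1)=x+o(x)$ and $\max_{1\le t\le Tx}A_j(t)=o(x)$. Hence $Q_j(t)=x-d_jt+o(x)$ until $Q_j$ first drops below $\delta x$. Afterwards $Q_j$ stays below $\delta x+o(x)$. As $\delta$ is arbitrary,
$$\max_{1\le t\le Tx}\big|Q_j(t)-(x-d_jt)^+\big|=o(x).$$
This proves the claim for $i=j$.

Otherwise $i\in\mathcal F_j$. Consider first the slots $t\le(1-\delta)x/d_j$. There $V=U_i^{1/\alpha_j}Q_j$ and $\sum_t\Delta(t)=o(x)$. By (6), $U(t)$ lies in any given neighborhood of $y^j$ in all but $o(x)$ of these slots.

In the later slots, $Q_j(t)\le\delta x+o(x)$. Part 3 of Lemma 2 then gives $V(t)\le K\delta x$ in all but $o(x)$ of them, with $K$ independent of $\delta$. Letting $\delta\to0$ proves the claim.

We can now apply Lemma 5 with $X_j=A_j$ and $\xi_j=(A_j-R)^+$. Its pathwise hypothesis is (8), because the light flows contribute light-tailed terms there. Finally,
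$$\int_0^\infty\psi_j(s)^{C_j-1}ds=\frac{(y_i^j)^{(C_j-1)/\alpha_j}}{C_j\,d_j},$$
and (3) gives (18). □

**Corollary 1.** In the two-queue system of [9], let $A_H$ be regularly varying of index above one, and let $\alpha_L>\alpha_H$. Then
$$\mathbb P(Q_L>b)\sim\frac{\bar F_H^I(b^{\alpha_L/\alpha_H})}{1-\lambda_H-\lambda_L}.$$

*Proof:* Here $\Psi_H(y)=\max(1,y)-\lambda_Ly$. Its unique minimizer is $1$, and $\mu_H=1-\lambda_L$. □

The lower bound in [9, Theorem 7] is asymptotic to $\bar F_H^I(b^{\alpha_L/\alpha_H})$. It is therefore too small by exactly the factor $1-\lambda_H-\lambda_L$.

### B. Flows with zero price

If all its prices vanish, (18) says only that a queue has a tail of smaller order. We find the next term in the following setting.

**Assumption A.** There is one heavy flow $H$, regularly varying of index $C>1$, and it has exponent $1/r$. The other flows form a set $\mathcal L$, are light-tailed, and have exponent 1. If $r>1$, the price vector $y=y^H$ is unique.

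In the two-queue system only the ratio of the exponents matters, so there this choice of exponents loses nothing.

Let $r>1$, so that $\mathcal F_H=\mathcal L$. Let $\phi:[0,\infty)\to\mathbb R_+^{\mathcal L}$ be the subgradient flow of $\Psi_H$ on the orthant, started at $0$. This is the unique Lipschitz path with $\phi(0)=0$ such that, for almost every $s$,
$$-\dot\phi(s)\cdot(z-\phi(s))\le\Psi_H(z)-\Psi_H(\phi(s))\qquad\text{for all }z\in\mathbb R_+^{\mathcal L}.\tag{19}$$
Existence and uniqueness follow from [5, Theorem 3.1]. Taking $z=y$ and using (6) shows that $\phi(s)=y$ for $s\ge\|y\|_2/\kappa$.

We say that $\ell\in\mathcal L$ *conflicts* with $H$ if $\mu_H(\{\ell\})<\mu_H(\emptyset)$. This holds, for instance, when there is one channel state and no schedule serves both flows.

**Theorem 5.** Under Assumption A with $r>1$, suppose that $y_\ell=0$. Then
$$\mathbb P(Q_\ell>b)=\left(\frac{rC}{rC-1}\int_0^\infty\phi_\ell(s)^{rC-1}ds+o(1)\right)b\,\bar F_H(b^r).\tag{20}$$
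The integral is finite, and it is positive if $\ell$ conflicts with $H$.

*Proof:* Norms in this proof are Euclidean. Let $X(t)=A_H(t)^{1/r}$, which is regularly varying of index $rC$. Put $\Psi(v,z)=h(ve_H+z)-\lambda\cdot z$. This function is Lipschitz, and it equals $v\Psi_H(z/v)$ for $v>0$.

Let $u\in\mathbb R_+^{\mathcal L}$ be $\mathcal G_t$-measurable. By (2),
$$(Q_{\mathcal L}(t)-u)\cdot(\lambda-\nu(t))\le\Psi(w_H(t),u)-\Psi(w_H(t),Q_{\mathcal L}(t)).$$
Service goes unused only at queues shorter than $B$. Expanding the square therefore gives
$$\mathbb E\big[\|Q_{\mathcal L}(t+1)-u\|^2\mid\mathcal G_t\big]\le\|Q_{\mathcal L}(t)-u\|^2+2\big[\Psi(w_H(t),u)-\Psi(w_H(t),Q_{\mathcal L}(t))\big]+K.\tag{21}$$

*Step 1: A pathwise bound.* Let $\eta'=\kappa/(4+4\|y\|)$. By dominated convergence, we can choose $R'>0$ so that
$$\xi(t)=(R'+B+A_H(t))^{1/r}-(R')^{1/r}$$
has mean below $\eta'$. Note that $|\xi(t)-X(t)|$ is bounded.

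Put $v(t)=\max\{Q_H(t),R'\}^{1/r}$. Then $|v(t)-w_H(t)|$ is bounded, and concavity gives $|v(t+1)-v(t)|\le\xi(t)$. Define
$$D(t)=\|Q_{\mathcal L}(t)-v(t)y\|,\qquad\zeta(t)=\|Q_{\mathcal L}(t+1)-v(t)y\|-D(t).$$
We have $D(t+1)\le D(t)+\zeta(t)+\|y\|\xi(t)$ and $|\zeta(t)|\le\|A_{\mathcal L}(t)\|+NB$.

Take $u=v(t)y$ in (21). By (6), the bracket is at most $-\kappa D(t)+K$. When $D(t)>0$, the inequality $a-D\le(a^2-D^2)/(2D)$ then gives
$$\mathbb E[\zeta(t)\mid\mathcal G_t]\le-\kappa+K/D(t).$$
This is at most $-3\kappa/4$ when $D(t)\ge K_2$, for a suitable constant $K_2$.

Let $\zeta'(t)=\zeta(t)$ if $D(t)\ge K_2$, and $\zeta'(t)=-3\kappa/4$ otherwise. For small $\theta>0$, a second-order expansion gives $\mathbb E[e^{\theta(\zeta'(t)+\kappa/2)}\mid\mathcal G_t]\le e^{-\theta\kappa/8}$. Hence
$$Z''=\sup_{s\ge1}\Big(|\zeta(-s)|+\sum_{t=-s+1}^{-1}\zeta'(t)+\frac{\kappa s}2\Big)^+$$
satisfies $\mathbb Ee^{\theta Z''}\le1+K\sum_se^{-\theta\kappa s/8}<\infty$.

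Let $Z'=\sup_{n\ge0}\sum_{s=1}^n(\xi(-s)-\eta')$. If $D\ge K_2$ at all times in $(-s,0]$, summing the increments of $D$ gives
$$D(0)\le D(-s)-\kappa s/4+Z''+(1+\|y\|)Z'.$$
By stationarity, as in the proof of Theorem 1, there is almost surely a smallest $s\ge0$ with $D(-s)<K_2$. Since $y_\ell=0$, we conclude that
$$Q_\ell\le D(0)\le K_2+Z''+(1+\|y\|)Z'.\tag{22}$$

*Step 2: The profile.* Condition on $X(0)=x$ and on $Q(0)=q$, and let $u(t)=x\phi(t/x)$. By (19), for fixed $z\ge0$ and almost every $t$,
$$\frac{d}{dt}\|z-u(t)\|^2\le2\big[\Psi(x,z)-\Psi(x,u(t))\big].$$
Integrate over $[t,t+1]$ with $z=Q_{\mathcal L}(t+1)$. Since $\Psi$ and $u$ are Lipschitz,
$$\|Q_{\mathcal L}(t+1)-u(t+1)\|^2\le\|Q_{\mathcal L}(t+1)-u(t)\|^2+2\big[\Psi(x,Q_{\mathcal L}(t))-\Psi(x,u(t))\big]+K(1+\|A_{\mathcal L}(t)\|).$$

Now apply (21) with $u=u(t)$. The two brackets cancel up to $2B|w_H(t)-x|$. So for $t\ge1$, the quantity $m(t)=\mathbb E\|Q_{\mathcal L}(t)-u(t)\|^2$ satisfies
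$$m(t+1)\le m(t)+4B\,\mathbb E|w_H(t)-x|+K.$$
For $1\le t\le Tx$, concavity gives
$$\mathbb E|w_H(t)-x|\le\big(\mathbb E|Q_H(t)-x^r|\big)^{1/r}\le(q_H+2BTx)^{1/r}=o(x).$$

As $m(1)$ is bounded in $x$, we get $\max_{1\le t\le Tx}m(t)=o(x^2)$. The law of $Q(0)$ does not depend on $x$. By Chebyshev's inequality and averaging over $q$, the queue $Q_\ell$ has profile $\phi_\ell$ with respect to $X$. This profile has compact support because $\phi$ reaches $y$ in finite time and $y_\ell=0$. Lemma 5 and (22) now give (20).

*Step 3: Positivity.* If $\ell$ conflicts with $H$, then $\nu_\ell\le\lambda_\ell-c$ on the face of $\Lambda$ where $\nu_H$ is maximal. Since $\Lambda$ is a polytope, all maximizers of $(e_H+z)\cdot\nu$ lie in this face when $z$ is small. Thus $\Psi_H(z+\epsilon e_\ell)\le\Psi_H(z)-c\epsilon$ for small $z$ and $\epsilon>0$.

Taking $\phi(s)+\epsilon e_\ell$ as the test point in (19) gives $\dot\phi_\ell(s)\ge c$ for almost every small $s$. So the integral is positive. □

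**Corollary 2.** Under Assumption A, if $\ell$ conflicts with $H$, the tail coefficient of $Q_\ell$ is
$$\begin{cases}C-1,& r\le1,\\ r(C-1),& r>1\text{ and }y_\ell>0,\\ rC-1,& r>1\text{ and }y_\ell=0.\end{cases}$$

*Proof:* If $r\le1$, then $\mathcal F_H=\emptyset$, so conflict is the same as exposure and Theorem 3 applies. The other two cases are Theorems 4 and 5. □

In both cases with $r>1$, a burst of order $b^r$ is responsible for the event $\{Q_\ell>b\}$. With a positive price, the queue stays large while the burst drains, which takes of order $b^r$ slots. With a zero price, it stays large for only of order $b$ slots.

**Example.** Consider a three-queue network from [11]. The server serves either $H$ alone, or the light flows 1 and 2 together. Let $\lambda_1>\lambda_2$, $\lambda_1+\lambda_H<1$ and $r>1$. Then
$$\Psi_H(z)=\max(1,z_1+z_2)-\lambda_1z_1-\lambda_2z_2,$$
so $y=(1,0)$ and $\mu_H=1-\lambda_1$.

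The path $\phi_2$ rises at rate $\lambda_2$ to the level $\lambda_2/(\lambda_1+\lambda_2)$. It then falls to zero at rate $(\lambda_1-\lambda_2)/2$. Theorems 4 and 5 give
$$\mathbb P(Q_1>b)\sim\frac{b^r\,\bar F_H(b^r)}{(C-1)(1-\lambda_1-\lambda_H)},\qquad\mathbb P(Q_2>b)\sim\Big(\frac{\lambda_2}{\lambda_1+\lambda_2}\Big)^{rC-1}\frac{b\,\bar F_H(b^r)}{(rC-1)(\lambda_1-\lambda_2)}.$$
For $C=r=3/2$, the tail coefficients are $3/4$ and $5/4$. Thus $\mathbb EQ_1=\infty$ and $\mathbb EQ_2<\infty$, although the two queues are always scheduled together.

## VII. Log-Max-Weight Scheduling

The log-max-weight policy gives weight $\log(1+Q_j)$ to each heavy flow and weight $Q_\ell$ to each light flow. In our notation, $\alpha_j=0$ on $\mathcal H$ and $\alpha_\ell=1$ elsewhere. Its light queue was shown to be light-tailed for two queues in [9], [10]. Theorem 1 extends this to any number of heavy and light flows.

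**Theorem 6.** Consider any network of Section II under log-max-weight scheduling, with $C_j>1$ for all $j\in\mathcal H$. Then $Q_\ell$ is light-tailed for every $\ell\notin\mathcal H$. Every heavy queue has tail coefficient at least $\min_{j\in\mathcal H}C_j-1$.

*Proof:* By Theorem 1,
$$Q_\ell\le K\Big(1+Z_*+\sum_{k\notin\mathcal H}Z_k+\sum_{j\in\mathcal H}\log(1+Z_j)\Big).$$
By Proposition 1, $Z_k$ is light-tailed for $k\notin\mathcal H$. For $j\in\mathcal H$ and $0<\theta<C_j-1$,
$$\mathbb Ee^{\theta\log(1+Z_j)}=\mathbb E(1+Z_j)^\theta<\infty.$$
A finite sum of light-tailed variables is light-tailed, by Hölder's inequality. For a heavy queue, (8) reads $Q_j\le K(1+Z_*+\sum_kZ_k)$, and Proposition 1 applies again. □

## VIII. Concluding Remarks

We have shown that the two-queue formula of [9], minimized over flows, bounds the tail coefficient of every queue from below in a general single-hop network. A linear program gives a sufficient condition for equality. Under the assumptions of Section VI, its dual solution gives the leading constant and separates the coefficient $r(C-1)$ from $rC-1$. Logarithmic weights keep the light queues light-tailed whatever the schedule sets are.

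These results do not determine the tail coefficient of every queue. Outside the setting of Theorem 5, a flow that is not exposed to a minimizing flow is covered only by bounds. In view of [15], several bursts may then be needed to make it large. Theorem 4 does not cover heavy flows that share an exponent, or rates with several price vectors, and Theorem 6 does not identify the exponential decay rate. Multi-hop networks are not treated.

## Appendix: Technical Lemmas

**Lemma 4.** Let $\mathcal K$ be a set of flows. For $j\in\mathcal K$, let $X_j(t)$ be an integrable positive power of $A_j(t)$, and let $u_j>0$. For $T,b>0$, define
$$\mathcal N_j=\mathbb E\big[\#\{1\le t\le TX_j(0):Q_i(t)>b\};\ X_j(0)>u_j\big].$$
Let $\mathcal B$ be the union, over $j\in\mathcal K$ and $s\ge1$, of the events $\mathcal B_{j,s}=\{X_j(-s)>u_j,\ s\le TX_j(-s)\}$. Then
$$\sum_j\mathcal N_j-\Big(T\sum_j\mathbb E[X_j;X_j>u_j]\Big)^2\le\mathbb P(Q_i>b,\ \mathcal B)\le\sum_j\mathcal N_j.$$

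*Proof:* By stationarity, $\sum_s\mathbb P(Q_i(0)>b,\ \mathcal B_{j,s})=\mathcal N_j$. The events $\mathcal B_{j,s}$ are independent, and $\sum_s\mathbb P(\mathcal B_{j,s})\le T\,\mathbb E[X_j;X_j>u_j]$. The first two Bonferroni inequalities give the result. □

The next lemma adapts the single-big-jump method of [2].

**Lemma 5.** Let $\mathcal K$ be a nonempty set of flows. Suppose that for each $j\in\mathcal K$:

- $X_j(t)$ is a positive power of $A_j(t)$ and is regularly varying of index $p_j>1$;
- for some $r_j>0$, the process $Q_i^{r_j}$ has a profile $\psi_j$ with respect to $X_j$;
- $\xi_j(t)\ge0$ is a function of $A_j(t)$, with $|\xi_j-X_j|$ bounded and $\mathbb E\xi_j<\eta_j$.

Let $W_j=\sup_{n\ge0}\sum_{s=1}^n(\xi_j(-s)-\eta_j)$. Suppose that $Q_i\le W_0+K\sum_jW_j^{1/r_j}$ for some light-tailed $W_0$. Then
$$\mathbb P(Q_i>b)=\sum_{j\in\mathcal K}\Big(\frac{p_j}{p_j-1}\int_0^\infty\psi_j(s)^{p_j-1}ds+o(1)\Big)\,b^{r_j}\,\mathbb P(X_j>b^{r_j}).$$

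*Proof:* Put $z_j=b^{r_j}$, $\delta_j=\eta_j-\mathbb E\xi_j$, and $\mathcal E(b)=\sum_jz_j\mathbb P(X_j>z_j)$. We drop the index $j$ in Steps 1 and 3.

*Step 1: A large $W$ requires a large burst.* We claim that
$$\mathbb P\big(W>z,\ \xi(-s)\le z+\delta s\text{ for all }s\ge1\big)=o\big(z\,\mathbb P(X>z)\big).\tag{23}$$
Fix $\epsilon>0$. By the law of large numbers, there is an $M'>0$ such that, for every $s$, the event
$$\Big\{\sum_{1\le u<s}(\xi(-u)-\eta)\ge-M'-(\delta+\epsilon)s\Big\}$$
has probability at least $1-\epsilon$. Intersect it with the independent event $\{\xi(-s)>z+\eta+M'+(\delta+\epsilon)s\}$. On the intersection, $W>z$ and $\xi(-s)>z+\delta s$.

The events of the second kind are mutually independent. Their probabilities sum to some $\Sigma\sim\mathbb E(\xi-z)^+/(\delta+\epsilon)$. So the union of the intersections has probability at least $(1-\epsilon)\Sigma-\Sigma^2$. On the other hand, $\mathbb P(W>z)\sim\mathbb E(\xi-z)^+/\delta$ by Proposition 1. Subtracting and letting $\epsilon\to0$ proves (23).

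*Step 2: Reduction to one burst.* Choose $c>0$ small, with $c\max\psi_j\le1/2$ for all $j$. Choose $T\ge\max_j1/\delta_j$ so that every $\psi_j$ vanishes on $[T,\infty)$.

If $Q_i>b$, then either $W_0>b/2$, or $W_j>2cz_j$ for some $j$. The first event has probability $o(\mathcal E(b))$. By (23), the second implies $X_j(-s)>cz_j+\delta_js$ for some $s$, outside an event of probability $o(\mathcal E(b))$. Lemma 4 with $u_j=cz_j$, together with (3), gives
$$\mathbb P(Q_i>b)=\sum_j\mathcal N_j+o(\mathcal E(b)).$$

*Step 3: Evaluation of $\mathcal N$.* Let $\mathcal T(x,z)=x\,\mathrm{Leb}\{s:x\psi(s)>z\}$. By Fubini's theorem, (3), and dominated convergence,
$$\mathbb E\,\mathcal T(X,z)=\int_0^T\mathbb E[X;X\psi(s)>z]\,ds=\Big(\frac p{p-1}\int_0^\infty\psi^{p-1}+o(1)\Big)z\,\mathbb P(X>z).\tag{24}$$

Fix $M''>c$ and $\epsilon\in(0,1/2)$. Given $X(0)=x$, consider the expected number of $t\in[1,Tx]$ with $Q_i(t)^r>z$.

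- If $cz<x\le M''z$, this number lies between $\mathcal T(x,(1+\epsilon)z)-o(x)$ and $\mathcal T(x,(1-\epsilon)z)+o(x)$, uniformly in $x$. This follows from Definition 3 with tolerance $\epsilon/(2M'')$ and the uniform continuity of $\psi$.
- If $x\le cz$, there is no contribution to $\mathcal N$, and both values of $\mathcal T$ vanish.
- If $x>M''z$, the number and both values of $\mathcal T$ are at most $Tx$.

Hence $\mathcal N$ lies between $\mathbb E\,\mathcal T(X,(1+\epsilon)z)$ and $\mathbb E\,\mathcal T(X,(1-\epsilon)z)$, up to an error of at most
$$T\,\mathbb E[X;X>M''z]+o\big(z\,\mathbb P(X>z)\big)\le\big(K(M'')^{1-p}+o(1)\big)\,z\,\mathbb P(X>z).$$
Apply (24), and let $z\to\infty$, then $\epsilon\to0$ and $M''\to\infty$. □

## References

[1] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[2] F. Baccelli and S. Foss, "Moments and tails in monotone-separable stochastic networks," *Ann. Appl. Probab.*, vol. 14, 2004.

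[3] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.

[4] S. Borst, M. Mandjes, and M. van Uitert, "Generalized processor sharing with light-tailed and heavy-tailed input," *IEEE/ACM Trans. Netw.*, vol. 11, 2003.

[5] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[6] P. Embrechts, C. Klüppelberg, and T. Mikosch, *Modelling Extremal Events*. Springer, 1997.

[7] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, "Fluctuation bounds for the max-weight policy, with applications to state space collapse," arXiv:1810.09180.

[8] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Trans. Autom. Control*, vol. 56, 2011; arXiv:0904.3795.

[9] K. Jagannathan, M. Markakis, E. Modiano, and J. N. Tsitsiklis, "Queue length asymptotics for generalized max-weight scheduling in the presence of heavy-tailed traffic," *IEEE/ACM Trans. Netw.*, vol. 20, 2012. Theorem numbers refer to arXiv:1007.4286.

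[10] K. Jagannathan, M. Markakis, E. Modiano, and J. N. Tsitsiklis, "Throughput optimal scheduling over time-varying channels in the presence of heavy-tailed traffic," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] M. Markakis, E. Modiano, and J. N. Tsitsiklis, "Max-weight scheduling in queueing networks with heavy-tailed traffic," *IEEE/ACM Trans. Netw.*, vol. 22, 2014; arXiv:1108.0370.

[12] W. Leland, M. Taqqu, W. Willinger, and D. Wilson, "On the self-similar nature of Ethernet traffic (extended version)," *IEEE/ACM Trans. Netw.*, vol. 2, 1994.

[13] M. Markakis, E. Modiano, and J. N. Tsitsiklis, "Delay analysis of the max-weight policy under heavy-tailed traffic via fluid approximations," *Math. Oper. Res.*, vol. 43, 2018.

[14] J. Nair, K. Jagannathan, and A. Wierman, "When heavy-tailed and light-tailed flows compete: The response time tail under generalized max-weight scheduling," *IEEE/ACM Trans. Netw.*, vol. 24, 2016.

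[15] A. Sharifnassab and J. N. Tsitsiklis, "Jumping fluid models and delay stability of max-weight dynamics under heavy-tailed traffic," arXiv:2111.07420.

[16] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[17] N. Veraverbeke, "Asymptotic behaviour of Wiener–Hopf factors of a random walk," *Stochastic Process. Appl.*, vol. 5, 1977.
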